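# THE SQUARE-ROOT THRESHOLD FOR NOISE-DRIVEN DRIFT OF NATURAL GRADIENT IN DEEP LINEAR NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In continuous time, gradient descent, natural gradient descent (NGD) and the fractional rules between them obey the same conservation law in deep linear networks. We ask what becomes of the weights when these rules keep running on noisy samples after reaching a minimum. We consider online learning of an invertible linear teacher of dimension at least two, with whitened inputs, isotropic label noise and exact curvature, in the limit of small learning rate. The weights then drift along the set of global minima. We prove that this drift converges to an essentially unique network, for all depths, widths, teachers and starting minima, if and only if the rule's update speed is nondecreasing in the curvature. Among fractional rules, square-root natural gradient is the strongest correction with this property. Every stronger one, up to NGD, sends the weights to infinity from an open set of minima, at every depth. With one hidden layer and a teacher whose singular values are not all equal, NGD has no stable equilibrium, and its weights diverge from almost every minimum. This remains true under small Levenberg–Marquardt damping.

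## 1 INTRODUCTION

A deep network can represent one input-output map with many different weights, and the update rule decides among them. Natural gradient descent (Amari, 1998) makes the learning of the map insensitive to this redundancy. Its effect on the weights still matters, because their scale and balance determine the conditioning of the trained network.

Huh (2020) studied this effect in deep linear networks, for the rules $\sqrt[q]{\text{NGD}}$ that precondition the gradient by the power $-1/q$ of the Gauss–Newton matrix. All of them conserve the same layer imbalances as gradient flow. On a single singular mode they trace the same path and differ only in *update speed*. This speed grows with the curvature for $q>2$, falls with it for $q<2$, and is independent of it for $\sqrt{\text{NGD}}$.

Finite, noisy steps break such conservation laws (Kunin et al., 2021). Once the shared law is gone, do these rules still agree about where the weights should go?

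For gradient descent much is known. Label noise moves the weights along the minima so as to reduce the trace of the Hessian (Blanc et al., 2020; Damian et al., 2021; Li et al., 2022). In deep linear networks, Gatmiry et al. (2023) computed the minimum of this trace and Ziyin et al. (2024) found noise equilibria. The recent preprint arXiv:2612.13581 studies the resulting flow for matrix sensing. Li et al. (2025) extended the limiting dynamics to adaptive methods and identified the sharpness measure that Adam reduces. Their preconditioners are running averages, and their manifold of minima is assumed compact. These results do not say which curvature corrections keep the weights bounded.

**Our contribution** For the small-learning-rate limit in the setting of Section 2, we prove the following.

1. A rule drives every trajectory to a global minimizer of its implicit regularizer, for all networks and teachers, exactly when its update speed is nondecreasing in the curvature. The limit is then unique up to rotations and disconnected units, and its singular vectors align with the teacher's (Theorem 1).
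2. For $1\le q<2$, the weights diverge from an open set of minima, at every depth. For one hidden layer of minimal width, their squared norm grows on such a set as $t^{q/(2q-2)}$ if $q>1$, and exponentially for NGD (Theorem 2).
3. With one hidden layer and a teacher that is not a multiple of an orthogonal matrix, undamped or lightly damped NGD diverges from almost every minimum (Theorem 3). No $q>1$ has this property for all such teachers (Proposition 2).

## 2 SETUP AND NOTATIONS

The network has depth $d\ge2$, input and output dimension $n\ge2$, and hidden widths $n_i\ge n$. Its weights are $\boldsymbol w=(w_1,\dots,w_d)$ and its map is $\bar w=w_d\cdots w_1$. The teacher $\bar w_*$ is invertible, with smallest singular value $\sigma$, and $\Delta=\bar w-\bar w_*$. Norms are Frobenius norms, and $c,C$ denote positive constants.

Each step uses a fresh sample $y=\bar w_*x+z$. The vectors $x$ and $z$ are bounded and independent, with $\mathbb E[xx^\top]=I$, $\mathbb E[z]=0$ and $\mathbb E[zz^\top]=\nu^2I$ for some $\nu>0$.

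**Curvature** Let $J$ be the Jacobian of $\boldsymbol w\mapsto\bar w$. The Gauss–Newton matrix $\boldsymbol H_+=J^\top J$ has the same nonzero eigenvalues as $K=JJ^\top$. Put $A_i=w_d\cdots w_{i+1}$ and $B_i=w_i\cdots w_1$, with $A_d=B_0=I$. Then

$$(J^\top\Lambda)_i=A_i^\top\Lambda B_{i-1}^\top,\qquad K=\sum_{i=1}^dN_i\otimes M_{i-1}.\qquad(N_i\equiv A_iA_i^\top,\ M_i\equiv B_i^\top B_i)\tag1$$

The global minima form the set $\Gamma=\{\bar w=\bar w_*\}$. There $\bar w_*=A_1w_1$, so

$$K\succeq N_1\otimes I\succeq\sigma^2\|\boldsymbol w\|^{-2}I.\tag2$$

Thus $\Gamma$ is a closed analytic submanifold. We write $\Pi$ for the orthogonal projector onto the range of $J^\top$. Then $\Pi^\perp=I-\Pi$ projects onto the tangent space of $\Gamma$.

**Update rules and update speed** A smooth function $\phi:(0,\infty)\to(0,\infty)$ defines the rule that multiplies the sample gradient by $\phi(\boldsymbol H_+)$, evaluated at the current weights:

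$$\boldsymbol w^{k+1}=\boldsymbol w^k-\eta\,J^\top\phi(K)\big[(\bar wx-y)x^\top\big].\tag3$$

Gradient descent has $\phi=1$, $\sqrt[q]{\text{NGD}}$ has $\phi=\lambda^{-1/q}$, and damped NGD has $\phi=(\lambda+\epsilon)^{-1}$. A unit error along an eigenvector of $K$ with eigenvalue $\lambda$ moves the weights by $\eta\sqrt\lambda\,\phi(\lambda)$. We call $\sqrt\lambda\,\phi(\lambda)$ the *update speed* and write its square as

$$h(\lambda)=\lambda\,\phi(\lambda)^2.$$

**Null-space curves** Take symmetric matrices $X_i\in\mathbb R^{n_i\times n_i}$, with $X_0=X_d=0$. They define a symmetric operator $(\mathcal X\boldsymbol w)_i=X_iw_i-w_iX_{i-1}$ on weight space. The transformation $e^{-s\mathcal X/2}$ preserves $\bar w$. By the chain rule, along the curve $e^{-s\mathcal X/2}\boldsymbol w$ we have

$$K(s)=Je^{s\mathcal X}J^\top.\tag4$$

Primes on $K$, and on the function $R$ below, denote derivatives along this curve at $s=0$.

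## 3 LEARNING DYNAMICS UNDER NOISE

### 3.1 DRIFT ALONG THE MINIMA

Choose $G$ with $dG/d\lambda=\phi^2$. Define the regularizer and its gradient flow on $\Gamma$, which we call the *drift*:

$$R=\operatorname{Tr}G(K),\qquad\dot{\boldsymbol w}=-\nabla_\Gamma R.\qquad(\nabla_\Gamma\equiv\Pi^\perp\nabla)\tag5$$

**Proposition 1** *Start (3) and (5) at the same point of $\Gamma$, and suppose that the solution of (5) exists on $[0,T]$. Put $t_k=k\eta^2\nu^2/4$. Then $\max_{t_k\le T}\|\boldsymbol w^k-\boldsymbol w(t_k)\|\to0$ in probability as $\eta\to0$.*

The proof (S.I.1) adapts the method of Katzenberger (1991) and Li et al. (2022). The main examples are:

| Rule | Update speed | $R$ |
|---|---|---|
| Gradient descent | increasing | $\operatorname{Tr}K$ |
| $\sqrt{\text{NGD}}$ | constant | $\log\det K$ |
| $\sqrt[q]{\text{NGD}}$, $1\le q<2$ | decreasing | $-\gamma^{-1}\operatorname{Tr}K^{-\gamma}$, with $\gamma\equiv2/q-1$ |
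| Damped NGD | decreasing for $\lambda>\epsilon$ | $-\operatorname{Tr}(K+\epsilon)^{-1}$ |

The first row is due to Li et al. (2022), who also obtain a log-determinant term for gradient descent with isotropic parameter noise.

All later results concern (5), so $\eta\to0$ is taken before $t\to\infty$. If the drift diverges, then for any fixed bound the weights in (3) exceed it within $O(\eta^{-2})$ steps, with probability tending to one. The map stays close to the teacher throughout.

### 3.2 CONVEXITY AND UPDATE SPEED

For a scalar network, $K$ is a number and $R$ is an increasing function of it, so all rules drift along the same paths. The rules differ only through interactions between modes, which the following identity isolates.

Let $e_r$ be orthonormal eigenvectors of $K$, with eigenvalues $\lambda_r$. The vectors $\boldsymbol n_r=J^\top e_r/\sqrt{\lambda_r}$ form an orthonormal basis of the range of $\Pi$. Put $\mathcal X_{rr'}=\langle\boldsymbol n_r,\mathcal X\boldsymbol n_{r'}\rangle$.

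**Lemma 1** *With difference quotients read as derivatives at equal arguments,*

$$R''=\sum_rh(\lambda_r)\|\Pi^\perp\mathcal X\boldsymbol n_r\|^2+\sum_{r,r'}\frac{\lambda_r+\lambda_{r'}}2\,\frac{h(\lambda_r)-h(\lambda_{r'})}{\lambda_r-\lambda_{r'}}\,\mathcal X_{rr'}^2.\tag6$$

*Proof.* Write $h_r=h(\lambda_r)$. The standard second derivative of a trace function is

$$R''=\sum_r\frac{h_r}{\lambda_r}K''_{rr}+\sum_{r,r'}\frac{h_r/\lambda_r-h_{r'}/\lambda_{r'}}{\lambda_r-\lambda_{r'}}(K'_{rr'})^2.$$

By (4), $K'_{rr'}=\sqrt{\lambda_r\lambda_{r'}}\,\mathcal X_{rr'}$ and $K''_{rr}=\lambda_r\big(\|\Pi^\perp\mathcal X\boldsymbol n_r\|^2+\sum_{r'}\mathcal X_{rr'}^2\big)$. The symmetrized coefficient of $\mathcal X_{rr'}^2$ is therefore

$$\frac{h_r+h_{r'}}2+\frac{\lambda_{r'}h_r-\lambda_rh_{r'}}{\lambda_r-\lambda_{r'}},$$

which equals the coefficient in (6). ∎

## 4 IMPLICIT BIAS AND STABILITY

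**Nondecreasing update speed** If $h$ is nondecreasing, both sums in (6) are nonnegative. This condition is also necessary for the drift to be globally well behaved.

**Theorem 1** *(a) Suppose that the update speed is nondecreasing. For every network and teacher of Section 2, every solution of (5) converges exponentially fast to a global minimizer of $R$ on $\Gamma$. The limiting products $(A_i,B_i)$ are independent of the starting point, up to orthogonal changes of basis in the hidden layers.*

*Moreover, let $\bar w_*=L_d\Sigma L_0^\top$ be a singular value decomposition. There are $L_i\in\mathbb R^{n_i\times n}$ with orthonormal columns, and positive diagonal matrices $D_i$, such that the limit satisfies*

$$w_iL_{i-1}=L_iD_i,\qquad L_i^\top w_i=D_iL_{i-1}^\top.\tag7$$

*For $d=2$ the limit is balanced: $w_1w_1^\top=w_2^\top w_2$.*

*(b) Suppose that the update speed is not nondecreasing. Then for $d=2$, some $n=n_1$ and some invertible teacher, the balanced network is an equilibrium of (5) at which $R$ has a direction of negative curvature.*

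See S.I.2. Part (a) covers every $q\ge2$, and also $\phi=(\lambda+\epsilon)^{-1/2}$. Part (b) applies to damped NGD for every fixed $\epsilon$.

Equation (7) is the alignment assumed in singular mode analyses (Saxe et al., 2014; Huh, 2020), apart from units disconnected from both input and output. Here noise produces it from any starting minimum. Using convexity along symmetry directions goes back to Kempf & Ness (1979), and Lindsey & Menon (2025) apply it to the weight norm of deep linear networks. Related convexity properties of spectral functions appear in Sra & Hosseini (2015).

**Beyond the square root** For $q<2$ the drift can escape to infinity, whatever the teacher.

**Theorem 2** *Let $\phi=\lambda^{-1/q}$ with $1\le q<2$. For every network and teacher of Section 2:*

*(a) Every solution of (5) exists for all $t\ge0$. As $t\to\infty$, $\|\boldsymbol w\|^2=O(t^{q/(2q-2)})$ if $q>1$, and $\|\boldsymbol w\|^2\le e^{O(t)}$ if $q=1$.*

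*(b) For some $R_0$, the open set $\{R<R_0\}\subset\Gamma$ is nonempty, and $\|\boldsymbol w(t)\|\to\infty$ from each of its points.*

*(c) If $d=2$ and $n_1=n$, then $R_0$ can be chosen so that these solutions have $\|\boldsymbol w\|^2=\Theta(t^{q/(2q-2)})$ if $q>1$, and $\|\boldsymbol w\|^2=e^{\Theta(t)}$ if $q=1$.*

See S.I.3. The mechanism needs two modes. Let one mode put its weight in the first layer and the other in the last. The entry of $\bar w$ that sends the second mode's input to the first mode's output then responds weakly to every weight. A rule with decreasing speed answers noise in that entry with large steps, and those steps increase both imbalances.

**Natural gradient descent** With full correction and one hidden layer, escape is the typical outcome.

**Theorem 3** *Let $d=2$ and $n_1\ge n\ge2$. Suppose that the invertible teacher $\bar w_*$ is not a multiple of an orthogonal matrix. There is $\epsilon_0=\epsilon_0(\bar w_*)>0$ such that the following holds for $\phi=(\lambda+\epsilon)^{-1}$ with $0\le\epsilon<\epsilon_0$. At every equilibrium of (5), $R$ has a direction of negative curvature. For almost every starting point in $\Gamma$, $\|\boldsymbol w(t)\|\to\infty$.*

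The proof (S.I.4) does not locate the equilibria. It adds up curvatures over directions that mix pairs of modes, and shows that without damping the total is minus a sum of squares.

On $\Gamma$ we have

$$\|w_1w_1^\top-w_2^\top w_2\|^2=\|w_1w_1^\top\|^2+\|w_2^\top w_2\|^2-2\|\bar w_*\|^2.$$

So the imbalance that NGD and $\sqrt{\text{NGD}}$ both conserve in continuous time has opposite fates under noise. In the setting of Theorem 3 it tends to infinity under NGD from almost every minimum, and to zero under $\sqrt{\text{NGD}}$ from every minimum.

**Intermediate corrections** For $1<q<2$, a stable equilibrium can coexist with the escaping solutions.

**Proposition 2** *Let all $n_i=n$, $\bar w_*=I$ and $\phi=\lambda^{-1/q}$ with $q\ge1$. The network $w_i=I$ is an equilibrium of (5). If $q<2-2/d$, it has a direction of negative curvature. If $q>2-2/d$, it is a nondegenerate local minimum of $R$ modulo hidden rotations, and such a minimum exists for all nearby teachers.*

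See S.I.5. Solutions that start near such a minimum stay bounded. Taking $d=2$ shows that Theorem 3 cannot be extended to any $q>1$.

## 5 CONCLUSION

On a single noiseless mode, the update speed only sets the pace along a fixed path. With label noise and several modes, its monotonicity decides whether the drift is globally stable for all teachers. Among fractional rules the boundary is $\sqrt{\text{NGD}}$, and no fixed damping moves NGD to the stable side.

Our results concern the small-learning-rate limit, with exact curvature recomputed at each step. They do not cover averaged or block-diagonal curvature estimates. At depth three or more we have proved divergence of NGD only on an open set, and whether it holds almost everywhere remains open.

## REFERENCES

- S. Amari. Natural gradient works efficiently in learning. *Neural Computation*, 1998.
- G. Blanc, N. Gupta, G. Valiant, P. Valiant. Implicit regularization for deep neural networks driven by an Ornstein–Uhlenbeck like process. *COLT*, 2020.
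- A. Damian, T. Ma, J. Lee. Label noise SGD provably prefers flat global minimizers. *NeurIPS*, 2021.
- L. van den Dries, C. Miller. Geometric categories and o-minimal structures. *Duke Math. J.*, 1996.
- K. Gatmiry, Z. Li, C.-Y. Chuang, S. Reddi, T. Ma, S. Jegelka. The inductive bias of flatness regularization for deep matrix factorization. arXiv:2306.13239, 2023.
- D. Huh. Curvature-corrected learning dynamics in deep neural networks. *ICML*, 2020. We follow the version titled *Curvature-corrected learning dynamics in deep linear neural networks*.
- G. Katzenberger. Solutions of a stochastic differential equation forced onto a manifold by a large drift. *Ann. Probab.*, 1991.
- G. Kempf, L. Ness. The length of vectors in representation spaces. *Lecture Notes in Math.* 732, 1979.
- D. Kunin, J. Sagastuy-Brena, S. Ganguli, D. Yamins, H. Tanaka. Neural mechanics: symmetry and broken conservation laws in deep learning dynamics. *ICLR*, 2021.
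- *Label noise improves implicit regularization in linear networks for matrix sensing.* arXiv:2612.13581, 2026.
- J. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. Jordan, B. Recht. First-order methods almost always avoid strict saddle points. *Math. Program.*, 2019.
- X. Li, H. Wen, K. Lyu. Adam reduces a unique form of sharpness: theoretical insights near the minimizer manifold. *NeurIPS*, 2025.
- Z. Li, T. Wang, S. Arora. What happens after SGD reaches zero loss? A mathematical framework. *ICLR*, 2022.
- K. Lindsey, G. Menon. Regularization implies balancedness in the deep linear network. arXiv:2511.01137, 2025.
- S. Łojasiewicz. Sur les trajectoires du gradient d'une fonction analytique. *Seminari di Geometria*, Bologna, 1984.
- A. Saxe, J. McClelland, S. Ganguli. Exact solutions to the nonlinear dynamics of learning in deep linear neural networks. *ICLR*, 2014.
- S. Sra, R. Hosseini. Conic geometric optimization on the manifold of positive definite matrices. *SIAM J. Optim.*, 2015.
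- A. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. Amer. Math. Soc.*, 1996.
- L. Ziyin, M. Wang, H. Li, L. Wu. Parameter symmetry and noise equilibrium of stochastic gradient descent. arXiv:2402.07193, 2024.

# Supplemental Materials

## S.I.1 THE DRIFT: PROOF OF PROPOSITION 1

Fix a small $\delta>0$. Stop the iteration at the first step $\tau$ with $\|\boldsymbol w^\tau-\boldsymbol w(t_\tau)\|>\delta$, or at the last step with $t_k\le T$ if there is none. Steps have size $O(\eta)$. The stopped iterates therefore lie in a compact part of a tubular neighborhood of $\Gamma$, on which $P\equiv K\phi(K)\succeq cI$. All estimates are uniform there.

**The residual stays small** Write $(\bar wx-y)x^\top=\Delta+\xi$. Given the past, $\xi$ is bounded, has mean zero, and has covariance $\nu^2I+O(\|\Delta\|^2)$. We have

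$$\Delta^{k+1}=(I-\eta P)\Delta^k-\eta P\xi+O(\eta^2).$$

Taylor expansion followed by Young's inequality gives

$$\mathbb E_k\|\Delta^{k+1}\|^8\le(1-8c\eta)\|\Delta^k\|^8+C\eta^2(\|\Delta^k\|^6+\eta^6)\le(1-c\eta)\|\Delta^k\|^8+C\eta^5.$$

Hence $\mathbb E[\|\Delta^k\|^8\mathbf 1_{k\le\tau}]=O(\eta^4)$. A union bound over the $O(\eta^{-2})$ steps shows that $\max_{k\le\tau}\|\Delta^k\|\to0$ in probability.

**A corrected projection** Use normal coordinates $\boldsymbol w=\boldsymbol p+J(\boldsymbol p)^\top u$ with $\boldsymbol p\in\Gamma$. Then $\Delta=K(\boldsymbol p)u+O(\|u\|^2)$, so $\|u\|$ and $\|\Delta\|$ are comparable. With all coefficients evaluated at $\boldsymbol p$, define

$$S(\Lambda,u)=\Pi^\perp\,\nabla^2\langle\Lambda,\bar w\rangle\,J^\top u,\qquad Q(u)=\int_0^\infty S(Pe^{-sP}u,e^{-sP}u)\,ds,\qquad\Phi(\boldsymbol w)=\boldsymbol p-Q(u).$$

The differential of $\boldsymbol w\mapsto\boldsymbol p$ equals $\Pi^\perp+O(\|u\|)$, and it annihilates the range of $J(\boldsymbol p)^\top$ exactly. So in the direction $J(\boldsymbol w)^\top\Lambda$:

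- the derivative of $\boldsymbol p$ is $S(\Lambda,u)+O(\|\Lambda\|\|u\|^2)$;
- the derivative of $u$ is $\Lambda+O(\|\Lambda\|\|u\|)$.

The mean update corresponds to $\Lambda=\phi(K)\Delta=Pu+O(\|u\|^2)$. Since $D_uQ(u)[Pu]=S(Pu,u)$, the derivative of $\Phi$ in this direction is $O(\|u\|^3)$. In the noise direction $\Lambda=\phi(K)\xi$, it is $O(\|u\|)$ and has mean zero.

At $\boldsymbol p$, the second-order term of $\Phi$ in the direction $J^\top\Lambda$ is $-Q(\Lambda)$. We also have $Q(e_r)=\frac12S(e_r,e_r)$ and $\nabla_\Gamma R=2\sum_r\phi(\lambda_r)^2S(e_r,e_r)$. Consequently,

$$\mathbb E_k[\Phi(\boldsymbol w^{k+1})-\Phi(\boldsymbol w^k)]=-\frac{\eta^2\nu^2}4\nabla_\Gamma R(\boldsymbol p^k)+O(\eta\|u\|^3+\eta^2\|u\|+\eta^3).$$

The conditional variance of this increment is $O(\eta^2\|u\|^2+\eta^4)$.

Summed up to $\tau$, the error terms have expected norm $O(\sqrt\eta)$ and the martingale part has variance $O(\eta)$. By Doob's inequality,

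$$\boldsymbol p^k=\boldsymbol p^0-\frac{\eta^2\nu^2}4\sum_{j<k}\nabla_\Gamma R(\boldsymbol p^j)+o(1)$$

in probability, uniformly for $k\le\tau$. Gronwall's inequality gives $\max_{k\le\tau}\|\boldsymbol w^k-\boldsymbol w(t_k)\|\to0$ in probability. The probability that the deviation ever exceeds $\delta$ thus tends to zero. ∎

## S.I.2 THE STABILITY CRITERION: PROOF OF THEOREM 1

Let $\mathcal F$ be the manifold of tuples $(A_i,B_i)_{i=1}^{d-1}$ with $A_iB_i=\bar w_*$. By (1), $R$ factors through $\mathcal F$.

Changes of basis in the hidden layers act transitively on $\mathcal F$, because $\mathbb R^{n_i}=\operatorname{im}B_i\oplus\ker A_i$. In particular, $\Gamma$ maps onto $\mathcal F$. Orthogonal changes of basis, which we call rotations, preserve $R$. By polar decomposition, any two points of $\mathcal F$ are joined by a null-space curve $(A_ie^{sX_i/2},e^{-sX_i/2}B_i)$ followed by a rotation.

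For part (a), assume that $h$ is nondecreasing.

**Sublevel sets in $\mathcal F$ are compact** The function $s\mapsto G(e^s)$ has derivative $h(e^s)$. It is therefore increasing, convex and unbounded above. By Jensen's inequality, an upper bound on $R$ gives $\det K\le C$.

Put $K_i=N_i\otimes M_{i-1}$. The Cauchy–Binet formula and the Cauchy–Schwarz inequality give $\det N_i\det M_i\ge(\det\bar w_*)^2$. Thus

$$\prod_{i=1}^d\det K_i=\prod_{i=1}^{d-1}(\det N_i\det M_i)^n\ge c.$$

The matrices $K^{-1/2}K_iK^{-1/2}$ have eigenvalues in $(0,1]$, and the product of all these eigenvalues is bounded below. Hence $cK\preceq K_i\preceq K$ for every $i$.

Comparing $K_1=N_1\otimes I$ with $K_d=I\otimes M_{d-1}$ on product vectors bounds the condition number of $N_1$, and so that of $K$. Since $\det K\le C$, the matrix $K$ is bounded. We now have

$$\|N_i\|\|M_{i-1}\|\le C\quad(1\le i\le d),\qquad\|N_i\|\|M_i\|\ge\sigma^2\quad(1\le i<d).$$

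Induction upward from $M_0=I$ bounds every $N_i$. Induction downward from $N_d=I$ bounds every $M_i$.

**Strict convexity** By (6), $R''\ge0$. If equality holds, then $\mathcal X$ preserves the range of $J^\top$. That is, for each $\Lambda$ there is $\tilde\Lambda$ such that

$$X_iA_i^\top\Lambda B_{i-1}^\top-A_i^\top\Lambda B_{i-1}^\top X_{i-1}=A_i^\top\tilde\Lambda B_{i-1}^\top\qquad(1\le i\le d).$$

Project on the left onto $\ker A_i$, or on the right onto $(\operatorname{im}B_{i-1})^\perp$. This gives $X_iA_i^\top=A_i^\top U_i$ and $B_{i-1}^\top X_{i-1}=V_{i-1}B_{i-1}^\top$ for some $n\times n$ matrices with $U_d=V_0=0$. Therefore $\tilde\Lambda=U_i\Lambda-\Lambda V_{i-1}$ for all $i$.

Comparison with $i=1$ gives $(U_i-U_1)\Lambda=\Lambda V_{i-1}$ for all $\Lambda$. So each $V_i$ is a scalar matrix $v_iI$. For $1\le i<d$, the identity

$$\bar w_*^\top U_i=B_i^\top X_iA_i^\top=V_i\bar w_*^\top$$

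gives $U_i=v_iI$. Setting $v_d=0$, we find that $v_i-v_{i-1}$ is independent of $i$. Since $v_0=v_d=0$, all $v_i$ vanish. Then $A_iX_i=0$ and $X_iB_i=0$, so the curve is constant in $\mathcal F$.

Thus $R''>0$ everywhere on every nonconstant null-space curve in $\mathcal F$. It follows that every critical point is a global minimizer, and that the minimizers form one rotation orbit. It also follows that the Hessian is positive definite transversally to that orbit.

**Convergence** Put $E=R-\min R$. On each sublevel set we have $\|\nabla_{\mathcal F}R\|\ge c\sqrt E$. This holds near the minimizing orbit by nondegeneracy, and elsewhere by compactness.

By transitivity and compactness, at each point of the sublevel set some $X$ with $\max_i\|X_i\|\le1$ has $|R'|\ge c\sqrt E$. The corresponding curve in $\Gamma$ has speed $\frac12\|\mathcal X\boldsymbol w\|\le\|\boldsymbol w\|$. Therefore $\|\boldsymbol w\|\|\nabla_\Gamma R\|\ge c\sqrt E$. Along a nonstationary solution of (5),

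$$-\frac d{dt}\sqrt E=\frac{\|\dot{\boldsymbol w}\|^2}{2\sqrt E}\ge\frac c2\,\frac{\|\dot{\boldsymbol w}\|}{\|\boldsymbol w\|}.$$

Integration bounds $\log\|\boldsymbol w\|$, so the solution is bounded and exists for all time. We then have $\dot E\le-cE$, and the path after time $t$ has length at most $C\sqrt{E(t)}$. This proves exponential convergence.

**Alignment** Choose input and output bases in which $\bar w_*=\Sigma$. Composing $A_i$ with the orthogonal projector onto $\operatorname{im}B_i$ stays in $\mathcal F$. If this changes $A_i$, it decreases $K$ and strictly decreases $R$. So a minimizer has $A_i=\Sigma B_i^\dagger$, where $\dagger$ denotes the pseudo-inverse.

For any diagonal sign matrix $O$, the map $(A_i,B_i)\mapsto(OA_i,B_iO)$ preserves $\mathcal F$ and $R$. Uniqueness gives $OM_iO=M_i$, so $M_i$ is diagonal. Write $B_i=L_iM_i^{1/2}$, which gives $A_i=\Sigma M_i^{-1/2}L_i^\top$. The relations $w_iB_{i-1}=B_i$ and $A_iw_i=A_{i-1}$ are then (7), with $D_i=M_i^{1/2}M_{i-1}^{-1/2}$.

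For $d=2$, the map $(A_1,B_1)\mapsto(B_1^\top,A_1^\top)$ also preserves $\mathcal F$ and $R$. Hence $M_1=N_1=\Sigma^2M_1^{-1}$, and $w_1w_1^\top=w_2^\top w_2=L_1\Sigma L_1^\top$.

**The converse** For part (b), choose $\lambda_0$ with $\frac{dh}{d\lambda}(\lambda_0)<0$. Take $\bar w_*=\operatorname{diag}(\lambda_0,\delta,\dots,\delta)$ and $w_1=w_2=\bar w_*^{1/2}$. Along any null-space curve, $s\mapsto-s$ exchanges $N_1$ and $M_1$. So $R$ is even in $s$, and this network is an equilibrium.

For $X_1=\operatorname{diag}(1,0,\dots,0)$,

$$R(s)=G(2\lambda_0\cosh s)+(n-1)\big[G(\lambda_0e^s+\delta)+G(\lambda_0e^{-s}+\delta)\big]+\text{const}.$$

As $\delta\to0$, $R''$ tends to $h(2\lambda_0)+2(n-1)\lambda_0\frac{dh}{d\lambda}(\lambda_0)$. Choose $n$ large enough to make this negative, and then choose $\delta>0$ small. ∎

## S.I.3 DIVERGENCE AND GROWTH RATES: PROOF OF THEOREM 2

Here $R=-\gamma^{-1}\operatorname{Tr}K^{-\gamma}<0$, with $0<\gamma\le1$.

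**Upper bounds** By (2), $|R|\le C\|\boldsymbol w\|^{2\gamma}$. Since $\dot R=-\|\dot{\boldsymbol w}\|^2$, the Cauchy–Schwarz inequality gives, for $t_0<t$,

$$\|\boldsymbol w(t)-\boldsymbol w(t_0)\|^2\le(t-t_0)\,|R(\boldsymbol w(t))|\le C(t-t_0)\|\boldsymbol w(t)\|^{2\gamma}.\tag{S.1}$$

For $\gamma<1$ this yields $\|\boldsymbol w\|^2=O(1+t^{1/(1-\gamma)})$, and $1/(1-\gamma)=q/(2q-2)$. For $\gamma=1$, the norm at most doubles in time $1/(4C)$. Both bounds exclude finite-time escape, which proves (a).

**An open set diverges** Take $\bar w_*$ diagonal and use only the first $n$ units of each hidden layer. Set $w_1=\operatorname{diag}(\kappa,\kappa^{-1},1,\dots,1)$, $w_d=\bar w_*w_1^{-1}$, and all other layers equal to $I$. By (1), the $(1,2)$ matrix unit is an eigenvector of $K$ with eigenvalue $O(\kappa^{-2})$ as $\kappa\to\infty$. So $R$ is unbounded below.

The function $R$ is definable in the real exponential field, which is o-minimal (Wilkie, 1996). Every set definable there is a finite union of connected $C^1$ manifolds (van den Dries & Miller, 1996). Apply this to the critical set of $R$ on $\Gamma$. Since $R$ is constant on each piece, it has finitely many critical values. Choose $R_0$ below all of them.

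Any accumulation point of a gradient trajectory is a critical point whose value is at most the initial value. A solution starting in $\{R<R_0\}$ therefore has no accumulation point. Since $\Gamma$ is closed, $\|\boldsymbol w\|\to\infty$, which proves (b).

**One hidden layer** For $d=2$, write $X=X_1$ and take spectral decompositions

$$w_2^\top w_2=\sum_{a=1}^n\alpha_af_af_a^\top,\qquad w_1w_1^\top=\sum_{b=1}^n\beta_bg_bg_b^\top,$$

with the positive eigenvalues in increasing order. The eigenvalues of $K$ are $\alpha_a+\beta_b$. Put $\phi_{ab}=\phi(\alpha_a+\beta_b)$, $m_a=\sum_b\alpha_a\phi_{ab}^2$ and $\tilde m_b=\sum_a\beta_b\phi_{ab}^2$. Equation (4) gives

$$R'=\operatorname{Tr}[X(Z-\tilde Z)].\qquad\Big(Z\equiv\sum_am_af_af_a^\top,\ \ \tilde Z\equiv\sum_b\tilde m_bg_bg_b^\top\Big)\tag{S.2}$$

Now let $n_1=n$. For later use, allow $\phi=(\lambda+\epsilon)^{-1/q}$ with $\epsilon\ge0$. Then $m_a\le n\alpha_a^{-\gamma}$, and

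$$(w_2^\top w_2)^{-1}=w_1\bar w_*^{-1}\bar w_*^{-\top}w_1^\top\preceq\sigma^{-2}w_1w_1^\top.$$

Concavity of the power $\gamma$ gives $g_1^\top Zg_1\le n(\beta_1/\sigma^2)^\gamma$. With $\ell\equiv\alpha_1+\beta_1$ and $X=g_1g_1^\top$, we obtain

$$-R'\ge\beta_1(\ell+\epsilon)^{-1-\gamma}-n(\beta_1/\sigma^2)^\gamma.\tag{S.3}$$

**Lower bounds** Set $\epsilon=0$. Since $\ell^{-\gamma}\le\gamma|R|\le n^2\ell^{-\gamma}$, lowering $R_0$ makes $\ell$ uniformly small on $\{R<R_0\}$.

At any point of this set we may assume $\beta_1\ge\ell/2$, by transposing the network if necessary. Then (S.3) gives $|R'|\ge\ell^{-\gamma}/4$, while

$$\|\mathcal X\boldsymbol w\|^2=\beta_1+\|w_2g_1\|^2\le\beta_1+\|\bar w_*\|^2/\beta_1\le C/\ell.$$

Therefore

$$\frac d{dt}|R|=\|\nabla_\Gamma R\|^2\ge c\,\ell^{1-2\gamma}\ge c\,|R|^{2-1/\gamma}.$$

Integration gives $1/\ell\ge c\,t^{1/(1-\gamma)}$ for $\gamma<1$, and $1/\ell\ge ce^{ct}$ for $\gamma=1$. By (2), $\|\boldsymbol w\|^2\ge\sigma^2/\ell$, which proves (c). ∎

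## S.I.4 NGD HAS NO STABLE EQUILIBRIUM: PROOF OF THEOREM 3

We keep the notation of S.I.3, with $\phi_{ab}=(\alpha_a+\beta_b+\epsilon)^{-1}$. At an equilibrium, (S.2) gives $Z=\tilde Z$, so $w_2^\top$ and $w_1$ have the same range. Restricting the hidden layer and $X$ to that range, we may assume $n_1=n$.

Suppose that $R''\ge0$ for every symmetric $X$. We derive a contradiction when $\epsilon$ is small.

**Directions that mix modes** Put $X_{aa'}=f_a^\top Xf_{a'}$ and $\tilde X_{bb'}=g_b^\top Xg_{b'}$. In the eigenbasis of $K$,

$$K'_{ab,a'b'}=\sqrt{\alpha_a\alpha_{a'}}\,X_{aa'}\delta_{bb'}-\sqrt{\beta_b\beta_{b'}}\,\tilde X_{bb'}\delta_{aa'},\qquad K''_{ab,ab}=\alpha_a\sum_{a'}X_{aa'}^2+\beta_b\sum_{b'}\tilde X_{bb'}^2.$$

Differentiating the resolvent twice gives

$$-R''=2\operatorname{Tr}[\phi(K)^2K'\phi(K)K']-\operatorname{Tr}[\phi(K)^2K''].$$

If all $X_{aa}$ and $\tilde X_{bb}$ vanish, the two terms of $K'$ have disjoint supports. The coefficient of $X_{aa'}^2$ is then $\sum_b\alpha_a\phi_{ab}^2(2\alpha_{a'}\phi_{a'b}-1)$. After symmetrizing in $a,a'$, we get for such $X$

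$$-R''=\sum_{a\ne a'}\theta_{aa'}X_{aa'}^2+\sum_{b\ne b'}\tilde\theta_{bb'}\tilde X_{bb'}^2,\tag{S.4}$$

where

$$\theta_{aa'}=\frac{\alpha_a+\alpha_{a'}}2\sum_b\big[\alpha_a\alpha_{a'}-(\beta_b+\epsilon)^2\big]\phi_{ab}^2\phi_{a'b}^2,$$

and $\tilde\theta$ is defined by exchanging the roles of $\alpha$ and $\beta$. Direct subtraction of $m_a$ and $m_{a'}$ shows that

$$2(\alpha_a-\alpha_{a'})\,\theta_{aa'}=-(\alpha_a+\alpha_{a'})(m_a-m_{a'}),\tag{S.5}$$

and likewise for $\tilde\theta$. Define the total

$$\Omega=\sum_{a\ne a'}\theta_{aa'}+\sum_{b\ne b'}\tilde\theta_{bb'}.$$

**Stability forces $\Omega\le0$** The two Gram matrices $w_2^\top w_2$ and $w_1w_1^\top$ need not commute. Split the hidden space orthogonally into minimal subspaces invariant under both, which we call blocks. Choose each $f_a$ and each $g_b$ inside a block.

By minimality, a symmetric matrix on a block that commutes with both Gram matrices is scalar. The matrix $Z=\tilde Z$ is a function of either Gram matrix, so it is scalar on each block.

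First consider pairs of indices in different blocks. Sum (S.4) over an orthonormal basis of the symmetric matrices whose diagonal blocks vanish. Every such pair $(a,a')$ or $(b,b')$ receives weight $1/2$. These pairs therefore contribute at most zero to $\Omega$ in total.

Next let $a\ne a'$ lie in the same block, so that $m_a=m_{a'}$. If $\alpha_a\ne\alpha_{a'}$, then $\theta_{aa'}=0$ by (S.5). In the same way, $\tilde\theta_{bb'}=0$ within a block when $\beta_b\ne\beta_{b'}$.

Suppose instead that $\alpha_a=\alpha_{a'}$. Let $\mathcal A$ and $\mathcal B$ be the spaces of symmetric matrices on this block that commute with $w_2^\top w_2$ and with $w_1w_1^\top$, respectively. Then $\mathcal A\cap\mathcal B=\mathbb RI$.

The matrix $Y=f_af_{a'}^\top+f_{a'}f_a^\top$ lies in $\mathcal A$ and is traceless. So there is a well-defined linear functional on $\mathcal A+\mathcal B$ that equals $\langle Y,\cdot\rangle$ on $\mathcal A$ and zero on $\mathcal B$. Let the symmetric matrix $X$, supported on the block, represent this functional.

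In the basis $f$, the matrix $X$ agrees with $Y$ on all entries that join equal eigenvalues. In the basis $g$, all such entries of $X$ vanish. In particular both diagonals vanish, so (S.4) applies. All other entries within the block have coefficient zero. Hence $2\theta_{aa'}=-R''\le0$.

The same argument handles repeated $\beta$'s. Thus $\Omega\le0$.

**A sum of squares** Put $\rho_{ab}=(\alpha_a-\beta_b-\epsilon)\phi_{ab}$ and $\tilde\rho_{ab}=(\beta_b-\alpha_a-\epsilon)\phi_{ab}$. We use the two identities

$$\rho_{ab}+\rho_{a'b}=2\big[\alpha_a\alpha_{a'}-(\beta_b+\epsilon)^2\big]\phi_{ab}\phi_{a'b},\qquad(\alpha_a+\alpha_{a'})\phi_{ab}\phi_{a'b}=\phi_{ab}+\rho_{ab}\phi_{a'b}.$$

Together with the symmetry in $a,a'$, they give

$$2\sum_{a\ne a'}\theta_{aa'}=\sum_b\sum_{a\ne a'}\rho_{ab}\big(\phi_{ab}+\rho_{ab}\phi_{a'b}\big).$$

Add the corresponding identity for $\tilde\theta$, and use $\rho_{ab}+\tilde\rho_{ab}=-2\epsilon\phi_{ab}$. The result is

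$$2\Omega=\sum_{a,b}\Big[\rho_{ab}^2\sum_{a'\ne a}\phi_{a'b}+\tilde\rho_{ab}^2\sum_{b'\ne b}\phi_{ab'}\Big]-2(n-1)\,\epsilon\sum_{a,b}\phi_{ab}^2.\tag{S.6}$$

**The contradiction** The largest $\phi_{ab}$ is $\phi_{11}$. At an equilibrium, (S.3) with $\gamma=1$ gives $\phi_{11}\le\sqrt n/\sigma$. Among the nonnegative terms of (S.6), keep only those that carry the factor $\phi_{11}$. Then $\Omega\le0$ implies

$$\sum_{a>1}\rho_{a1}^2+\sum_{b>1}\tilde\rho_{1b}^2\le2n^3\epsilon\,\phi_{11}\le2n^{7/2}\epsilon/\sigma.$$

Normalize $\hat\alpha_a=\phi_{11}\alpha_a$ and $\hat\beta_b=\phi_{11}\beta_b$. Note that $\alpha_a=(\beta_1+\epsilon)(1+\rho_{a1})/(1-\rho_{a1})$, and similarly for $\beta_b$. For small $\epsilon$ and all $a,b>1$, with constants depending only on $n$ and $\sigma$,

$$\hat\alpha_1\le\hat\alpha_a=\hat\beta_1+O(\sqrt\epsilon),\qquad\hat\beta_1\le\hat\beta_b=\hat\alpha_1+O(\sqrt\epsilon),\qquad\hat\alpha_1+\hat\beta_1=1+O(\epsilon).$$

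Since $n\ge2$, all of these normalized eigenvalues equal $\frac12+O(\sqrt\epsilon)$. So $w_1$, $w_2$ and their product $\bar w_*$ have condition number $1+O(\sqrt\epsilon)$. The condition number of $\bar w_*$ is a fixed number greater than one. This is a contradiction for all $\epsilon$ below some $\epsilon_0(\bar w_*)$, including $\epsilon=0$.

**Almost every solution diverges** Solutions exist for all $t\ge0$, because (S.1) with $\gamma=1$ also holds for $\epsilon>0$. If $\|\boldsymbol w(t)\|$ does not tend to infinity, the solution has an accumulation point. A gradient trajectory of a real-analytic function that has an accumulation point converges to it (Łojasiewicz, 1984). The limit is an equilibrium, so the Hessian of $R$ there has a negative eigenvalue.

For a $C^1$ self-map of a manifold with everywhere invertible differential, the points whose orbits converge to a fixed point with an eigenvalue of modulus greater than one form a null set (Lee et al., 2019). Applying this to the time-one map of (5) completes the proof. ∎

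## S.I.5 THE ISOTROPIC TEACHER: PROOF OF PROPOSITION 2

At $w_i=I$ we have $K=dI$, and the range of $\Pi$ consists of the tuples $(\Lambda,\dots,\Lambda)$. The first variation is proportional to $\sum_i(\operatorname{Tr}X_i-\operatorname{Tr}X_{i-1})=0$. Null-space curves and rotations span the tangent space when all widths equal $n$, so this network is an equilibrium.

Write $X_i=Y_i+v_iI$ with $Y_i$ traceless. Since $h=\lambda^{1-2/q}$, equation (6) becomes

$$\frac{R''}{h(d)}=\|\mathcal X\Pi\|^2-\frac2q\|\Pi\mathcal X\Pi\|^2=\frac{n^2}d\sum_{i=1}^d(v_i-v_{i-1})^2+\frac{2n}d\Big[\sum_{i=1}^{d-1}\|Y_i\|^2-\frac2{qd}\Big\|\sum_{i=1}^{d-1}Y_i\Big\|^2\Big].$$

The first term is positive definite in $(v_1,\dots,v_{d-1})$, because $v_0=v_d=0$. For the second, $\|\sum_iY_i\|^2\le(d-1)\sum_i\|Y_i\|^2$, with equality when all $Y_i$ agree. The form is therefore positive definite if $q>2-2/d$, and takes negative values if $q<2-2/d$.

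Finally, $(M_1,\dots,M_{d-1})$ are coordinates on $\Gamma$ modulo rotations, and $N_i=\bar w_*M_i^{-1}\bar w_*^\top$. So $R$ is jointly smooth in these coordinates and in the teacher. By the implicit function theorem, the nondegenerate minimum persists for nearby teachers. ∎
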